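# Pyramidal Topology Is Necessary for Global Convergence with One Wide Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Mondelli proved that gradient descent trains a deep network to zero loss if its first layer is wide and the later widths never increase. We show that the condition on the later widths cannot be weakened. For a generic activation in their class, any increase creates bad valleys for an open set of labels. LeCun's initialization falls into them with probability bounded away from zero, however wide the first layer is. For their smoothed leaky ReLU, one extra neuron can do this: the widths $(9,9,9)$ and $(10,10,9)$ can be trained on all labels, whereas $(9,10,9)$ cannot. A milder failure is typical for widths $(m,m+k,m)$. With probability $1-Ce^{-c\min(k,m)}$, a given large label lies outside the range of the upper layers, and the number of iterations then grows at least linearly in the first width instead of staying bounded.

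## 1 Introduction

Most convergence proofs for deep networks make every hidden layer wide [2, 3]. Nguyen and Mondelli [1] showed that only the first layer has to be wide, provided that the remaining widths are *pyramidal*, that is, non-increasing. This hypothesis goes back to Gori and Tesi [4] and recurs in the study of loss landscapes [5, 6, 7].

The hypothesis looks technical. It is used to bound the smallest singular value of a product of matrices, and [1] presents it as no more than a sufficient condition. Moreover, a network that violates it may simply be a pyramid with a few added neurons, and added neurons are expected to help. We therefore ask: *which sequences of widths can be trained by making the first layer wide enough?*

**Main contributions.** For a generic activation in the class of [1], the answer is exactly the pyramids (Theorem 3.2). Every other sequence has an open set of labels for which the initialization lies in a bad valley with probability bounded below, uniformly in the first width. No continuous descent path leaves such a valley, and gradient descent converges to a suboptimal local minimum inside it.

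Section 3.1 obtains the same failure for the smoothed leaky ReLU of [1], by adding one neuron to a pyramid. Section 3.2 shows that, for this activation, the convergence *rate* of [1] fails for every non-pyramidal sequence. For some sequences it fails with probability exponentially close to one, on every dataset that contains a large label.

**Comparison with related work.** Table 1 lists the closest results. The ordering of the widths can be dropped if the wide layer is the last hidden one [8], and relaxed if all widths grow with the sample size [9]. Our results show that it cannot be relaxed when only the first layer grows.

Wide networks are known to have degenerate suboptimal local minima [10, 11]. These constructions also apply to architectures without bad valleys, and they do not bound the probability that random initialization fails. A non-pyramidal example in [12] has disconnected decision regions, which concerns expressivity. Surjectivity of networks is studied for other purposes in [13, 14]. To our knowledge, the necessity of the pyramid for optimization has not been studied.

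| | Wide layers | Other widths | Conclusion |
|---|---|---|---|
| [1] | first | non-increasing | convergence to zero loss |
| [6] | any one | decreasing after it | no bad valleys |
| [8] | last hidden | no ordering | convergence to zero loss |
| [9] | all grow | may rise by constant factors | convergence to zero loss |
| [10] | any | arbitrary | degenerate bad local minima |
| **This paper** | **first** | **any increase** | **bad valleys that capture gradient descent** |

*Table 1: Results on the ordering of the widths. Activations and initializations differ between rows.*

**Proof techniques.** A wide first layer makes the input of the second layer a free variable for each sample. A later increase in width lets the upper layers fold, and a sample can get stuck on a fold. The upper weights may then move the fold and release the sample, so the main task is to balance the stuck samples until no such motion lowers the loss. For generic activations we take a residual orthogonal to all features and use the curvature of the activation, an idea that also underlies [10]. For the smoothed leaky ReLU we show that every motion of the weights pulls some fold back.

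For the high-probability bound, a sign-flip symmetry shows that a random equation has a bounded expected number of solutions. This device is familiar from random complementarity problems [15] and random ReLU networks [16]. We then show that the expectation is carried by an exponentially rare event.

## 2 Problem Setup

We use the model of [1]. The inputs and labels are the rows of $X\in\mathbb R^{N\times d}$ and $Y\in\mathbb R^{N\times n_L}$. The parameters are $\theta=(W_l)_{l=1}^L$, where $W_l\in\mathbb R^{n_{l-1}\times n_l}$ and $n_0=d$. Set
$$F_0=X,\quad F_l=\sigma(F_{l-1}W_l)\ \ (l<L),\quad F_L=F_{L-1}W_L,\quad \Phi(\theta)=\tfrac12\|F_L-Y\|_F^2 .$$
Gradient descent (GD) is the iteration $\theta_{t+1}=\theta_t-\eta\nabla\Phi(\theta_t)$ with $\eta>0$. It starts from LeCun's initialization, in which the entries of $W_l^0$ are independent $\mathcal N(0,1/n_{l-1})$.

The loss depends on $\theta$ only through $G_2=F_1W_2$ and $\omega=(W_3,\dots,W_L)$. We call $\mathbf n=(n_2,\dots,n_L)$ the *shape*, and say it is *pyramidal* if $n_2\ge\dots\ge n_L$. The shape, activation and data are fixed while $n_1\to\infty$, and constants may depend on them unless we say otherwise. The following assumptions hold throughout.

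**Assumption 2.1 (Shape).** $n_l\ge n_L$ for all $l\ge2$.

**Assumption 2.2 (Activation).** For fixed $\gamma\in(0,1)$ and $\beta>0$, we have $\sigma(0)=0$ and $\sigma'\in[\gamma,1]$, and $\sigma'$ is $\beta$-Lipschitz.

**Assumption 2.3 (Inputs).** The smallest eigenvalue $\lambda_*$ of $G_*=\mathbb E_{w\sim\mathcal N(0,I/d)}[\sigma(Xw)\sigma(Xw)^T]$ is positive.

Assumption 2.3 holds for linearly independent inputs. For nonlinear $\sigma$ it also holds with high probability for the random data of [1, Theorem 3.3].

Under these assumptions, $\min\Phi=0$ for every $Y$ once $n_1\ge N$. Indeed, $F_1$ can have rank $N$, so $G_2$ is arbitrary. Since $\sigma$ is a bijection, it suffices to pass $n_L$ coordinates through the upper layers with identity blocks.

The main example of [1] is the *smoothed leaky ReLU*, given by
$$\sigma(0)=0,\qquad \sigma'(x)=\gamma+(1-\gamma)\,\Psi\Big(\frac{\beta\sqrt{2\pi}\,x}{1-\gamma}\Big),\tag{1}$$
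where $\Psi$ is the standard normal distribution function. It differs from $\sigma_\infty(x)=\max(\gamma x,x)$ by at most $1/\beta$ [1, proof of Lemma B.1].

As in [6], a *bad valley* is a connected component of a set $\{\Phi<\alpha\}$ on which $\inf\Phi>0$. We call the labels $Y$ *trapping* if, for every $X$ satisfying Assumption 2.3, there are $p,c>0$ such that for all large $n_1$, with probability at least $p$:

1. $\theta_0$ lies in a bad valley;
2. for every $\eta\le c/n_1$, GD converges to a local minimizer with positive loss.

## 3 Main Results

We first record the positive result. It is essentially that of [1], and Section 4 includes a short proof.

**Proposition 3.1.** *Let the shape be pyramidal. For every dataset and every $\delta>0$ there is $c>0$ such that, for all large $n_1$, with probability at least $1-\delta$,*
$$\Phi(\theta_t)\le(1-c\,\eta\, n_1)^t\,\Phi(\theta_0)\qquad\text{for all }t\ge0\text{ and }\eta\le c/n_1 .$$

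Let $\mathcal A$ be the set of $C^\infty$ activations satisfying Assumption 2.2, with the topology of locally uniform convergence of all derivatives. It is completely metrizable. The converse below is proved in Section 4.

**Theorem 3.2.** *There is a dense $G_\delta$ set $\mathcal A_*\subset\mathcal A$ with the following property. For every $\sigma\in\mathcal A_*$, every non-pyramidal shape and every $N>n_2+\dots+n_{L-1}$, there is a nonempty open set of trapping labels.*

Take $\sigma\in\mathcal A_*$ and $\eta=o(1/n_1)$. Then the loss tends to zero with probability $1-o(1)$ on every dataset **if and only if** the shape is pyramidal. In particular, no convergence theorem for all activations in Assumption 2.2 can cover even one further shape. Rescaling the learning rates of the layers in gradient flow does not help, because the obstruction is a bad valley.

### 3.1 One extra neuron suffices for the smoothed leaky ReLU

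The proof of Theorem 3.2 perturbs the activation far from the origin, so it does not apply to any prescribed activation. The next theorem does. Its proof is in Appendix B.

**Theorem 3.3.** *Let $\sigma$ be given by (1), with any $\gamma$ and $\beta$. Let $m\ge9$ and*
$$n_2\ge\dots\ge n_{L-2}=m,\qquad n_{L-1}=m+1,\qquad n_L=m .$$
*For every $N\ge2m(m+2)$, there is a nonempty open set of trapping labels.*

Thus trainability is not monotone in the widths. The shape $(9,10,9)$ has trapping labels, although it lies between the pyramids $(9,9,9)$ and $(10,10,9)$.

### 3.2 A slowdown that occurs with high probability

The probability $p$ of being trapped may be small. We now give a second obstruction, which can be almost certain.

For $2\le l<L$, let $g_{l,\omega}:\mathbb R^{n_l}\to\mathbb R^{n_L}$ be the map computed by layers $l+1,\dots,L$ with the activation $\sigma_\infty$. Say that $\omega$ *blocks* $y\ne0$ if, for some $l$,
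$$g_{l,\omega}(u)\notin\{sy:s\ge0\}\qquad\text{for all }u\neq0 .$$
Let $b(\mathbf n)$ be the probability that $\omega_0$ blocks $y$. By rotational invariance of $W_L^0$, it does not depend on $y$.

**Theorem 3.4.** *Let $\sigma$ be given by (1), and let $\delta>0$. There is $T=T(\mathbf n,\gamma,\delta)$ with the following property. If some label satisfies $\beta\|y_i\|\ge T$, then there is $c>0$ such that, for all large $n_1$, with probability at least $b(\mathbf n)-\delta$:*

1. *$\Phi(\theta)\ge c$ whenever $\|\omega-\omega_0\|\le c$, whatever $W_1$ and $W_2$ are;*
2. *for every $\eta\le c/n_1$, we have $\Phi(\theta_t)\ge c$ for all $t\le c/\eta$.*

Hence GD needs $\Omega(n_1)$ iterations to reach a loss that a pyramid reaches in $O(1)$ iterations. The first statement does not involve the algorithm. It rules out any convergence proof that keeps the upper layers near their initialization.

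**Theorem 3.5.** *We have $b(\mathbf n)=0$ if and only if $\mathbf n$ is pyramidal. If the last three widths of $\mathbf n$ are $(m+j,\ m+j+k,\ m)$ with $j\ge0$ and $k\ge1$, then*
$$b(\mathbf n)\ \ge\ 1-C\binom{m+j+k}{j}e^{-c\min(k,m)},$$
*where $C,c>0$ depend only on $\gamma$.*

For $j=0$ and large $m$, a number of extra neurons that is independent of $m$ raises $b(\mathbf n)$ from $0$ to $0.99$. Both theorems are proved in Appendix C.

## 4 Proof of Theorem 3.2

Write $s_{\min}$ for the smallest singular value. Call $\theta_0$ *$K$-regular* if
$$\|W_1^0\|_2\le K\sqrt{n_1},\quad \|W_l^0\|_2\le K\ \ (l\ge2),\quad \Phi(\theta_0)\le K,\quad s_{\min}(F_1^0)^2\ge n_1\lambda_*/2 .$$

**Lemma 4.1.** *The pair $(G_2^0,\omega_0)$ converges in law to a nondegenerate Gaussian. For every $\delta>0$ there are $K,c>0$ such that, for all large $n_1$, the initialization is $K$-regular with probability at least $1-\delta$. On this event, every $\theta$ with $\|\theta-\theta_0\|\le1$ and $\Phi(\theta)\le K$ satisfies $s_{\min}(F_1)^2\ge n_1\lambda_*/4$ and*
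$$\Phi(\theta-\tau\nabla\Phi(\theta))\le\Phi(\theta)-\tfrac\tau2\|\nabla\Phi(\theta)\|^2\qquad\text{for }0\le\tau\le c/n_1 .\tag{2}$$

**Proof.** By the law of large numbers, $F_1^0(F_1^0)^T/n_1\to G_*$. Given $F_1^0$, the columns of $G_2^0$ are independent centered Gaussians with covariance $F_1^0(F_1^0)^T/n_1$, and they are independent of $\omega_0$. This gives the limit law, and hence tightness of $\Phi(\theta_0)$. Also $\|W_1^0\|_F^2/n_1\to1$ and $\|W_2^0\|_F^2\to n_2$, so regularity follows.

The bound on $s_{\min}(F_1)$ follows from $\|F_1-F_1^0\|_F\le\|X\|_2$. On the ball of radius $2$ around $\theta_0$, Lemma A.1 shows that the Jacobian $J$ of $F_L$ has norm $O(\sqrt{n_1})$ and Lipschitz constant $O(n_1)$. The step in (2) therefore stays in this ball. For $\theta'$ in the ball,
$$\|\nabla\Phi(\theta')-\nabla\Phi(\theta)\|\le\|J(\theta')\|\,\|F_L(\theta')-F_L(\theta)\|_F+\|J(\theta')-J(\theta)\|\sqrt{2K}\le O(n_1)\|\theta'-\theta\| .$$
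Integrating along the step gives (2). $\square$

We use (2) through a standard path-length estimate (see, e.g., [17]). Put $\Delta_t=\Phi(\theta_t)-\Phi_*$ for some level $\Phi_*$. Suppose that (2) holds at $\theta_t$, that $\|\nabla\Phi(\theta_t)\|^2\ge\alpha\Delta_t$, and that $\Delta_{t+1}\ge0$. Since $\Delta_t-\Delta_{t+1}\le2\sqrt{\Delta_t}(\sqrt{\Delta_t}-\sqrt{\Delta_{t+1}})$, we get
$$\Delta_{t+1}\le\Big(1-\frac{\eta\alpha}2\Big)\Delta_t,\qquad\|\theta_{t+1}-\theta_t\|\le\frac4{\sqrt\alpha}\big(\sqrt{\Delta_t}-\sqrt{\Delta_{t+1}}\big).\tag{3}$$
Moreover, if $n_2\ge\dots\ge n_l$, backpropagation gives, as in [1, Lemma 4.1],
$$\|\nabla_{W_2}\Phi\|_F\ge s_{\min}(F_1)\,\gamma^{l-1}\prod_{q=3}^ls_{\min}(W_q)\;\|\nabla_{F_l}\Phi\|_F.\tag{4}$$

**Proof of Proposition 3.1.** Choose $K$ and $\rho\le1$ so that, with probability at least $1-\delta$, the initialization is $K$-regular and $s_{\min}(W_l^0)\ge2\rho$ for all $l\ge3$. Within distance $\rho$ of $\theta_0$, inequality (4) with $l=L$ gives $\|\nabla\Phi\|^2\ge\alpha\Phi$ with $\alpha=\Omega(n_1)$. By (3) and induction, the trajectory has length at most $4\sqrt{K/\alpha}$, which is less than $\rho$ for large $n_1$. So (3) holds at every step. $\square$

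From now on, the shape is not pyramidal. Let $l\ge2$ be the first index with $n_l<n_{l+1}$, and put $D=L-l$ and $m_q=n_{l+q}$. Assumption 2.1 gives $D\ge2$.

We treat the input of layer $l+1$ as a free variable and normalize the weights of that layer. For $V\in\mathbb R^{N\times m_0}$, $C\in\mathbb R^{m_0\times(m_1-m_0)}$ and $U_q\in\mathbb R^{m_{q-1}\times m_q}$, set $\xi=(V,C,U_2,\dots,U_D)$ and
$$U_1=[\,I\ \ C\,],\quad H_0=V,\quad P_q=H_{q-1}U_q,\quad H_q=\sigma(P_q),\quad\psi(\xi)=\tfrac12\|P_D-Y\|_F^2 .$$
A *trap* is a critical point of $\psi$ with positive value and positive definite Hessian. By the implicit function theorem, traps persist under small changes of $Y$.

**Lemma 4.2.** *If $\sigma\in\mathcal A$ and $\psi$ has a trap, then $Y$ is trapping.*

**Proof.** Let $\xi_*$ be the trap and let $\Phi_*=\psi(\xi_*)$. The matrix $V_*$ has full column rank, since otherwise $\psi$ would be constant along some direction of $C$. Choose a closed ball $\mathcal B$ around $\xi_*$ on which $V$ has full column rank and $\psi$ is strongly convex. Then there are $\alpha_1,h>0$ with
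$$\|\nabla\psi\|^2\ge\alpha_1(\psi-\Phi_*)\ge0\ \text{ on }\mathcal B,\qquad\psi\ge\Phi_*+h\ \text{ on }\partial\mathcal B .$$

Write $W_{l+1}=[A\ \ A']$ with $A$ square. On the open set $\mathcal O$ where $F_lA$ has full column rank, $A$ is invertible. There $\Phi(\theta)=\psi(\xi(\theta))$, where
$$\xi(\theta)=(F_lA,\ A^{-1}A',\ W_{l+2},\dots,W_L).$$
Let $\mathcal V=\{\theta\in\mathcal O:\xi(\theta)\in\mathcal B,\ \Phi(\theta)<\Phi_*+h\}$. This set is open, because $\xi(\theta)\notin\partial\mathcal B$ on it. It is also relatively closed in $\{\Phi<\Phi_*+h\}$, because compactness of $\mathcal B$ keeps limit points in $\mathcal O$. Hence $\mathcal V$ is a union of bad valleys, and $\Phi\ge\Phi_*$ on it.

Choose $\omega_*$ with $W_3,\dots,W_l$ of full column rank and with the remaining weights equal to the matrices $U_q$ of $\xi_*$. Since $n_2\ge\dots\ge n_l$ and $\sigma$ is a bijection, some $G_2^*$ gives $F_l=V_*$. On $\mathcal O$ we have
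$$\nabla_{F_l}\Phi=(\nabla_V\psi)A^T,\qquad\nabla_{A'}\Phi=A^{-T}\nabla_C\psi,\qquad\nabla_{W_{l+q}}\Phi=\nabla_{U_q}\psi\quad(q\ge2).$$
Together with (4), this gives $\alpha>0$ and $\rho\in(0,1]$, both independent of $n_1$, such that
$$\|\nabla\Phi\|^2\ge\alpha(\Phi-\Phi_*)\quad\text{whenever }\theta\in\mathcal V,\ \|\omega-\omega_*\|\le2\rho,\ s_{\min}(F_1)\ge1 .$$

Consider the conditions $\theta_0\in\mathcal V$, $\|\omega_0-\omega_*\|<\rho$ and $4\sqrt{\Delta_0/\alpha}<\rho$. They hold when $(G_2^0,\omega_0)$ lies in a fixed neighborhood of $(G_2^*,\omega_*)$. By Lemma 4.1, for a suitable $K$ they hold together with $K$-regularity with probability at least some $p>0$, for all large $n_1$.

On this event, suppose that $\theta_0,\dots,\theta_t$ lie in $\mathcal V$ and within distance $\rho$ of $\theta_0$. By (2), the loss stays below $\Phi_*+h$ on the segment $[\theta_t,\theta_{t+1}]$, so $\theta_{t+1}\in\mathcal V$. Thus (3) applies, and summing it gives $\|\theta_{t+1}-\theta_0\|\le4\sqrt{\Delta_0/\alpha}<\rho$.

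By induction, the trajectory has finite length and $\Delta_t\to0$. Its limit lies in $\mathcal V$ and has loss $\Phi_*>0$, so it is a local minimizer. $\square$

Next we build a trap, ignoring the bound on $\sigma''$ for the moment. Put $\kappa=(1+\gamma)/2$.

**Lemma 4.3.** *Let $N>m_0+\dots+m_{D-1}$. There is a smooth function $v$, compactly supported in $\mathbb R\setminus\{0\}$ and with $|v'|<(1-\gamma)/2$, such that for $\sigma(x)=\kappa x+v(x)$ and some $Y$ the function $\psi$ has a trap. At this trap, all entries of $P_1,\dots,P_{D-1}$ are nonzero.*

**Proof.** Let $\mathbf 1$ denote an all-ones vector. Take the columns of $C$ to be distinct negative multiples of $\mathbf 1$ with sum $-\mathbf 1$. For $q\ge2$, take the columns of $U_q$ to be distinct positive multiples of $\mathbf 1$ with sum $\mathbf 1/\kappa$. Every $U_q$ then has distinct nonzero columns, and
$$U_1\mathbf 1=0,\qquad\kappa\,U_q\mathbf 1=\mathbf 1\quad(q\ge2).\tag{5}$$

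*Values.* Start with $v=0$ and a generic $V$. All minors of $H_0$ are nonzero, and the entries of $P_1$ are distinct and nonzero.

For $q=1,\dots,D-1$ in turn, add small bumps to $v$ at the entries of $P_q$, away from $0$ and from the entries of the earlier matrices. This moves $H_q$ freely in an open set. For a generic choice, all minors of $[H_0\ \cdots\ H_q]$ are nonzero. The entries of $P_{q+1}$ are distinct nonzero linear forms in $H_q$, so generically they are nonzero, distinct, and different from all earlier entries.

The matrix $[H_0\ \cdots\ H_{D-1}]$ has more rows than columns and no zero minor. Each row is therefore a combination of the others. Hence there is $r\in\mathbb R^N$ with no zero entry such that $H_q^Tr=0$ for all $q<D$. Set $Y=P_D-r\mathbf 1^T$.

*Derivatives.* Fix $Q>0$. Modify $v$ near each entry $(P_q)_{ij}$ with $q<D$, keeping its value at all these entries, so that
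$$\sigma'((P_q)_{ij})=\kappa,\qquad\sigma''((P_q)_{ij})=Q/r_i .$$
This is compatible with the strict bound on $|v'|$. Indeed, we may change $v'$ on an arbitrarily short interval, and then undo the small effect on $v$ by small corrections on both sides.

By (5), backpropagation gives $\nabla_{P_q}\psi=r\mathbf 1^T$ for every $q$. Hence $\nabla_V\psi=r(U_1\mathbf 1)^T=0$ and $\nabla_{U_q}\psi=H_{q-1}^Tr\mathbf 1^T=0$. So the point is critical, and its value is positive.

The second derivative of $\psi$ along a direction $\dot\xi$ is
$$\frac Q\kappa\sum_{q=1}^{D-1}\|\dot P_q\|_F^2+\Big(\|\dot P_D\|_F^2+2\sum_{q=1}^Dr^T\dot H_{q-1}\dot U_q\mathbf 1\Big).$$
Here dots denote first variations, which do not depend on $Q$.

Suppose that the first sum vanishes. Then $\dot H_q=0$ for $1\le q<D$, and $\dot V=0$ because $V$ is a block of $P_1$. Each $H_{q-1}$ has full column rank, so $\dot U_q=0$ for $q<D$. The bracket then equals $\|H_{D-1}\dot U_D\|_F^2$, which is positive unless $\dot\xi=0$. By Lemma A.2, the Hessian is positive definite for large $Q$. $\square$

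**Proof of Theorem 3.2.** Fix the shape and $N$, and let $\mathcal A_{\mathbf n,N}$ be the set of $\sigma\in\mathcal A$ for which some $Y$ gives a trap. Traps persist under $C^2$-small perturbations of $\psi$, so this set is open. We show that it is dense.

The activations $\kappa x+u(x)\in\mathcal A$ with $u$ compactly supported are dense in $\mathcal A$. To see this, multiply $\sigma'-\kappa$ by a constant slightly below one and by a slowly varying cutoff. Then add a long, low bump beyond each end of its support, so that its integral over each half-line vanishes.

Given such a $u$, take $v$ from Lemma 4.3 and put
$$\sigma_T(x)=\kappa x+u(x)+T\,v(x/T).$$
For large $T$, the last two terms have disjoint supports and $|v''|/T\le\beta$. Thus $\sigma_T\in\mathcal A$, and $\sigma_T\to\kappa x+u$ as $T\to\infty$.

Multiply $V$ and $Y$ from Lemma 4.3 by $T$. For large $T$, the hidden pre-activations lie outside the support of $u$. So near this point the reduced loss for $\sigma_T$ is $T^2\psi(V/T,C,U_2,\dots,U_D)$, which has a trap. This proves density.

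By Baire's theorem, the countable intersection $\mathcal A_*=\bigcap\mathcal A_{\mathbf n,N}$ is a dense $G_\delta$. Lemma 4.2 and the persistence of traps under changes of $Y$ complete the proof. $\square$

## 5 Concluding Remarks

With one wide first layer, the pyramidal shapes are exactly those for which global convergence holds for all activations and datasets considered here. For the smoothed leaky ReLU, they are exactly those for which the number of iterations stays bounded as the first layer grows.

Our results concern networks without biases. We have not estimated the probability of permanent failure, and the high-probability slowdown requires a hidden layer nearly as narrow as the output. Two questions remain:

- Which shapes have trapping labels for the activation (1)? Theorem 3.3 gives one family, and we do not claim that all non-pyramidal shapes do.
- How large must $j$ be, relative to $k$ and $m$, for the blocking probability in Theorem 3.5 to become small?

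# Appendix

## A Mathematical Tools

**Lemma A.1** ([1, Lemma 4.2]). *Let $\bar\lambda_l\ge1$ and $R=\prod_l\bar\lambda_l$. On the set where $\|W_l\|_2\le\bar\lambda_l$ for all $l$, the map $\theta\mapsto F_L$ is $\sqrt L\|X\|_FR$-Lipschitz. Its Jacobian with respect to each $W_l$ is $\sqrt L\|X\|_FR(1+L\beta\|X\|_FR)$-Lipschitz there.*

**Lemma A.2** (Finsler). *Let $Q_1,Q_2$ be quadratic forms on a finite-dimensional space. If $Q_1\ge0$, and $Q_2>0$ on $\ker Q_1\setminus\{0\}$, then $sQ_1+Q_2$ is positive definite for all large $s$.*

**Lemma A.3** (Steinitz). *If $0$ is interior to the convex hull of a subset of $\mathbb R^s$, then it is interior to the convex hull of at most $2s$ points of that subset.*

**Lemma A.4** (Kashin, Szarek; see [18, Chapter 6]). *There is a universal $c_0\in(0,1)$ with the following property. With probability at least $1-e^{-c_0n}$, every vector in a uniformly random subspace of $\mathbb R^n$ of dimension at most $2n/3$ satisfies $\|z\|_1\ge c_0\sqrt n\|z\|_2$.*

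## B Proofs for One Extra Neuron (Theorem 3.3)

Let $\sigma$ be given by (1). Put $n=m+1$, $\phi=1/\sigma'$ and $\chi=\sigma''/(\sigma')^3$. Functions act on vectors entrywise.

**Lemma B.1.** *The functions $1,\ \mathrm{id},\ \phi,\ \chi,\ \sigma,\ \phi\sigma$ are linearly independent.*

**Proof.** The function $\sigma$ is entire, with $\sigma''(x)=\beta e^{-\vartheta x^2}$ for some $\vartheta>0$. So any linear relation extends meromorphically to $\mathbb C$. Let $x=\mathrm{i}s$ with $s\to+\infty$, and put $E=e^{\vartheta s^2}$. Integration gives $|\sigma'|\asymp E/s$ and $|\sigma|\asymp E/s^2$. After multiplication by $\sigma'$, the six functions have orders
$$E/s,\quad E,\quad 1,\quad s^2/E,\quad E^2/s^3,\quad E/s^2 .$$
These orders are all different, so no nontrivial relation exists. $\square$

For $a,z\in\mathbb R^n$, write $\nu_z(f)=\sum_ja_jf(z_j)$. Call $z$ a *fold point* of $a$ if
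$$\nu_z(\mathrm{id})=\nu_z(\phi)=0,\qquad\nu_z(\chi)\ne0 .$$
For a fold point, the pair $S(z)=(\phi(z)\sigma(z)^T,\ z)$ belongs to
$$\mathcal S_a=\{(Q,z)\in\mathbb R^{n\times n}\times\mathbb R^n:\ a^TQ=0,\ a^Tz=0\}.$$
This space has dimension $m(m+2)$. Its orthogonal complement consists of the pairs $(au^T,\ sa)$ with $u\in\mathbb R^n$ and $s\in\mathbb R$.

**Lemma B.2.** *There are a vector $a$ with no zero entry and with $a_n=-1$, at most $2m(m+2)$ fold points $z^i$, and numbers $c_i$, such that*
$$\operatorname{span}\{S(z^i)\}=\mathcal S_a,\qquad\sum_ic_iS(z^i)=0,\qquad c_i\,\nu_{z^i}(\chi)>0 .$$

**Proof.** First let $a$ have five entries $1$, five entries $-1$ (including $a_n$), and all other entries zero. Suppose that
$$\Lambda(z)=\phi(z)^TM\sigma(z)+\langle\ell,z\rangle$$
satisfies $\Lambda(z)\nu_z(\chi)\ge0$ at every fold point. In Steps 1–3 we show that $(M,\ell)\perp\mathcal S_a$.

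*Step 1: points near which both signs occur.* A *block* is a pair $\{j,k\}$ with $a_j=1$ and $a_k=-1$, or a singleton $\{j\}$ with $a_j=0$. We identify blocks with their indicator vectors, which span $a^\perp$.

Partition the coordinates into blocks $b_1,b_2,\dots$, with the five pairs first, and let $z^0=\sum_is_ib_i$. Then $\nu_{z^0}=0$. Put $f=(\mathrm{id},\phi,\chi,\sigma,\phi\sigma)$. The partial derivatives of $z\mapsto\nu_z(f)\in\mathbb R^5$ at $z^0$ include $f'(s_1),\dots,f'(s_5)$. By Lemma B.1 and analyticity, these are independent for a dense set of $s$.

For such $s$ and any $\zeta_1,\zeta_2\in\mathbb R$, there are therefore fold points $z^\varepsilon\to z^0$, as $\varepsilon\downarrow0$, with
$$\nu_{z^\varepsilon}(f)=\varepsilon\,(0,0,\pm1,\zeta_1,\zeta_2).\tag{6}$$
Both signs are available, so $\Lambda(z^0)=0$. By continuity, for all $s$,
$$\sum_{i,i'}(b_i^TMb_{i'})\,\phi(s_i)\sigma(s_{i'})+\sum_i\langle\ell,b_i\rangle s_i=0 .$$
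By Lemma B.1, all these coefficients vanish. Any two disjoint blocks belong to a common partition. Hence $\ell\in\mathbb Ra$, and $b^TMb'=0$ whenever the blocks $b,b'$ are equal or disjoint.

*Step 2: the form of $M$.* Write $b_{jk}$ for the pair $\{j,k\}$. For $j\ne j'$ and $k\ne k'$ we have
$$b_{jk}+b_{j'k'}=b_{jk'}+b_{j'k}.$$
Applying $b_{jk}^TM$ gives $b_{jk}^TMb_{jk'}=-b_{jk}^TMb_{j'k}$. This common value $\lambda_{jk}$ depends on neither $j'$ nor $k'$.

Taking the inner product of the same identity with $Mb_{jk}$ gives $\lambda_{jk'}=\lambda_{j'k}$. Any two pairs are disjoint from a third, so all $\lambda_{jk}$ equal one number $\lambda$. Thus the bilinear form $M-\lambda\operatorname{diag}(a)$ vanishes on all pairs of blocks, and hence on $a^\perp\times a^\perp$. It follows that
$$M=\lambda\operatorname{diag}(a)+au^T+wa^T\qquad\text{for some }u,w\in\mathbb R^n .$$

*Step 3: removing $\lambda$ and $w$.* At fold points we now have
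$$\Lambda(z)=\lambda\,\nu_z(\phi\sigma)+\langle w,\phi(z)\rangle\,\nu_z(\sigma).$$
Use (6) with the plus sign, divide by $\varepsilon$, and let $\varepsilon\to0$. This gives $\lambda\zeta_2+\langle w,\phi(z^0)\rangle\zeta_1\ge0$ for all $\zeta_1,\zeta_2$. So $\lambda=0$, and $\sum_i\langle w,b_i\rangle\phi(s_i)=0$ for a dense set of $s$. Hence $w$ is orthogonal to all blocks, which means $w\in\mathbb Ra$. This proves $(M,\ell)\perp\mathcal S_a$.

*Step 4: perturbing $a$.* We have shown that the vectors $\operatorname{sign}(\nu_z(\chi))S(z)$ lie in no closed half-space of $\mathcal S_a$ through the origin. By Lemma A.3, at most $2m(m+2)$ of them have $0$ in the interior of their convex hull, relative to $\mathcal S_a$.

At a fold point, the differentials of $\nu_z(\mathrm{id})$ and $\nu_z(\phi)$ are independent. Indeed, the first is $a\neq0$, and along the direction $\phi(z)$ they take the values $0$ and $-\nu_z(\chi)\ne0$. So our finitely many fold points move continuously with $a$, as does $\mathcal S_a$.

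Make the zero entries of $a$ small and nonzero. Then $0$ remains interior to the convex hull. The vectors therefore span $\mathcal S_a$, and a combination of them with strictly positive weights vanishes. $\square$

**Proof of Theorem 3.3.** Here $D=2$. Take $a$, $z^i$ and $c_i$ from Lemma B.2. By repeating a point and splitting its coefficient, we may assume that there are exactly $N$ points.

Define $C$ by $a=(C,-1)$. The rows of $P_1=V[I\ \ C]$ then range over $a^\perp$, and we choose $V$ so that they are the $z^i$. Take $U=U_2\in\mathbb R^{n\times m}$ with column space $\mathbf 1^\perp$, and let $U^+$ be its pseudoinverse. The output on sample $i$ is $o_i=U^T\sigma(z^i)$.

Since $\nu_{z^i}(\phi)=0$, the vector $R_i=U^+\operatorname{diag}(a)\phi(z^i)$ satisfies $UR_i=\operatorname{diag}(a)\phi(z^i)\ne0$. For $\varepsilon>0$, set
$$y_i=o_i-\varepsilon c_iR_i .$$

Consider any direction $\dot\xi$, and put $\dot a=(\dot C,0)$. Differentiating $\langle a,z^i\rangle=0$ gives $\langle a,\dot z^i\rangle=-\langle\dot a,z^i\rangle$. Therefore
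$$\langle R_i,\dot o_i\rangle=R_i^T\dot U^T\sigma(z^i)+\langle a,\dot z^i\rangle=\big\langle(M,-\dot a),S(z^i)\big\rangle,\qquad M=\operatorname{diag}(a)(U^+)^T\dot U^T.\tag{7}$$
It follows that $\dot\psi=\varepsilon\sum_ic_i\langle R_i,\dot o_i\rangle=0$. So the point is critical, and its value is positive. The second derivative is
$$\sum_i\|\dot o_i\|^2+\varepsilon\sum_ic_i\langle R_i,\ddot o_i\rangle .$$

Suppose that all $\dot o_i$ vanish. By (7) and the spanning property, $\dot a\in\mathbb Ra$ and $M=au^T$ for some $u$. The last coordinate of $\dot a$ is zero, so $\dot a=0$. Since $a$ has no zero entry, $(U^+)^T\dot U^T=\mathbf 1u^T$, and multiplying by $U^T$ gives $\dot U=0$.

Now $\dot o_i=0$ and $\ker U^T=\mathbb R\mathbf 1$ force $\dot z^i=\tau_i\phi(z^i)$ for some scalars $\tau_i$. Hence
$$\sum_ic_i\langle R_i,\ddot o_i\rangle=\sum_i\tau_i^2\,c_i\,\nu_{z^i}(\chi),$$
which is positive unless $\dot\xi=0$. By Lemma A.2, the point is a trap for small $\varepsilon$. Lemma 4.2 applies to these labels and to all nearby ones. $\square$

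## C Proofs for the Slowdown

### C.1 Proof of Theorem 3.4

Let $y$ be the large label, and suppose that $\omega_0$ blocks $y$ at layer $l$. The image of the unit sphere under $g_{l,\omega_0}$ is compact and misses the closed ray through $y$. So there is $\varepsilon\in(0,1)$ such that, whenever $\|\omega-\omega_0\|\le\varepsilon$, the image of the sphere under $g_{l,\omega}$ avoids $0$ and makes an angle of at least $\varepsilon$ with $y$. In particular, blocking is an open condition. By positive homogeneity,
$$\|g_{l,\omega}(u)-y\|\ge\|y\|\sin\varepsilon\qquad\text{for all }u .$$

At a cost of $\delta/2$ in probability, we may take $\varepsilon$ deterministic and bound $\|\omega_0\|$ by a constant. By rotational invariance, both choices depend only on $(\mathbf n,\gamma,\delta)$. Replacing $\sigma_\infty$ by $\sigma$ then changes $g_{l,\omega}$ by at most $C_1/\beta$, uniformly in $u$, where $C_1=C_1(\mathbf n,\gamma,\delta)$. With $T=2C_1/\sin\varepsilon$, we obtain
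$$\Phi(\theta)\ge\tfrac18\|y\|^2\sin^2\varepsilon\qquad\text{whenever }\|\omega-\omega_0\|\le\varepsilon .$$

At a further cost of $\delta/2$, the initialization is $K$-regular. As long as $\theta_0,\dots,\theta_{t-1}$ lie within distance $1$ of $\theta_0$, Cauchy–Schwarz and (2) give
$$\|\theta_t-\theta_0\|^2\le t\eta^2\sum_{s<t}\|\nabla\Phi(\theta_s)\|^2\le2t\eta K .$$
By induction, $\|\theta_t-\theta_0\|\le\varepsilon$ for all $t\le\varepsilon^2/(2K\eta)$. $\square$

### C.2 Random subspaces and spherical caps

The next lemma improves the union bound by an exponential factor for sets that correlate with a fixed direction.

**Lemma C.1.** *For every $\mu\in(0,1)$ there are $C,c>0$, depending only on $\mu$, with the following property. Let $e\in\mathbb R^n$ be a unit vector and let $k\ge1$. Let $T_i$ be finitely many subspaces of dimension $k+1$, and let $\mathcal C_i\subset T_i$ be Borel sets of unit vectors $z$ with $|\langle e,z\rangle|\ge\mu$. Then a uniformly random subspace $E$ of codimension $k$ satisfies*
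$$\mathbb P\Big(E\text{ meets }\bigcup_i\mathcal C_i\Big)\le Ce^{-ck}\Big(1+\sum_i\mathbb P(E\text{ meets }\mathcal C_i)\Big).$$

**Proof.** Write $E=\ker\Gamma$ for a standard Gaussian $k\times n$ matrix $\Gamma$. The event $\mathcal T=\{\|\Gamma e\|^2\ge(1-\mu^2/2)k\}$ fails with probability at most $e^{-ck}$.

Fix $i$. Almost surely $E\cap T_i$ is a line $\mathbb Rz$ with $\|z\|=1$, and this line decides whether $E$ meets $\mathcal C_i$. Condition on a line for which it does. Write $e=\langle e,z\rangle z+e_1+e_2$ with $e_1\in T_i\cap z^\perp$ and $e_2\perp T_i$. Then $\|e_1\|^2+\|e_2\|^2\le1-\mu^2$.

The vector $\Gamma e_2$ has law $\mathcal N(0,\|e_2\|^2I_k)$ and is independent of the restriction $\Gamma_i=\Gamma|_{T_i}$.

The right singular frame of $\Gamma_i$ is Haar distributed and independent of its singular values $s_1,\dots,s_k$. Given the kernel, $\|\Gamma e_1\|^2$ therefore has the law of $\|e_1\|^2\sum_js_j^2\zeta_j^2$, where $\zeta$ is an independent uniform unit vector in $\mathbb R^k$. By left rotational invariance, this sum has the law of $\|\Gamma_i^Tw\|^2$ for a fixed unit vector $w$, which is $\chi^2_{k+1}$.

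Integrating over $\Gamma e_2$ and then over $\Gamma e_1$, we get for $0<\tau<1/2$
$$\mathbb E\big[\exp(\tau\|\Gamma e\|^2)\,\big|\,\mathbb Rz\big]=\frac{(1-2\tau\|e_2\|^2)^{1/2}}{\big(1-2\tau(\|e_1\|^2+\|e_2\|^2)\big)^{(k+1)/2}}\le\big(1-2\tau(1-\mu^2)\big)^{-(k+1)/2}.$$
For a small $\tau=\tau(\mu)$, Markov's inequality gives $\mathbb P(\mathcal T\mid\mathbb Rz)\le Ce^{-ck}$. Thus
$$\mathbb P(\mathcal T\text{ and }E\text{ meets }\mathcal C_i)\le Ce^{-ck}\,\mathbb P(E\text{ meets }\mathcal C_i).$$
Sum over $i$ and add $\mathbb P(\mathcal T^c)$. $\square$

### C.3 Proof of Theorem 3.5

In this proof $u$, $z$ and $y$ are row vectors. We use the identity $\sigma_\infty(x)=\kappa x+\frac{1-\gamma}2|x|$.

*The dichotomy.* For a pyramid, every $g_{l,\omega_0}$ is almost surely onto, so $b(\mathbf n)=0$.

Otherwise, pick $l$ with $n_l<n_{l+1}$, and note that $l+1<L$. Take $W_{l+1}$ of full row rank with $W_{l+1}\mathbf 1=0$. For $u\ne0$,
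$$\sigma_\infty(uW_{l+1})\mathbf 1=\tfrac{1-\gamma}2\|uW_{l+1}\|_1>0 .$$
Let $W_{l+2},\dots,W_{L-1}$ be all-ones matrices, and let $W_L=-\mathbf 1y$. Then $g_{l,\omega}(u)$ is a negative multiple of $y$ for every $u\ne0$. Blocking is an open condition, so $b(\mathbf n)>0$.

*The bound for $j=0$.* Put $A=W_{L-1}^0$, $B=W_L^0$ and $n=n_{L-1}$. It suffices to bound the probability of the event
$$\mathcal R=\{\sigma_\infty(uA)B\in\mathbb Ry\ \text{ for some }u\ne0\}.$$
By enlarging $C$, we may assume $m\ge2$. Let $E$ be the row space of $A$, and let $H=\{z:zB\in\mathbb Ry\}$. These are independent uniform subspaces of $\mathbb R^n$, of dimensions $m$ and $k+1$. On $\mathcal R$, there is almost surely a nonzero $z\in E$ with $\sigma_\infty(z)\in H$.

For each diagonal matrix $\Sigma$ with diagonal entries in $\{\gamma,1\}$, let $O_\Sigma$ be the closed orthant on which $\sigma_\infty(z)=z\Sigma$. Almost surely, $E\cap H\Sigma^{-1}$ is a line contained in no coordinate hyperplane. Flipping the same coordinate signs in $E$ and $H$ preserves their joint law and flips this line. So the line is equally likely to pass through each pair of opposite orthants, and
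$$\sum_\Sigma\mathbb P\big(E\cap H\Sigma^{-1}\cap O_\Sigma\ne\{0\}\big)=2^n\cdot2^{1-n}=2 .\tag{8}$$

One of $E$ and $H$ has dimension at most $(n+1)/2\le2n/3$. Apply Lemma A.4 to it, and use $\gamma|x|\le|\sigma_\infty(x)|\le|x|$. Outside an event of probability $e^{-c_0n}$, every $z$ as above satisfies $\|z\|_1\ge c_0\gamma\sqrt n\|z\|$. With $e=\mathbf 1^T/\sqrt n$, this gives
$$\langle\sigma_\infty(z),e\rangle-\kappa\langle z,e\rangle=\frac{1-\gamma}{2\sqrt n}\|z\|_1\ge2\mu\|z\|,\qquad\mu=\frac{c_0\gamma(1-\gamma)}4 .$$
Hence at least one of the following two cases occurs.

1. $|\langle z,e\rangle|\ge\mu\|z\|$. Condition on $H$ and apply Lemma C.1 to $E$, which has codimension $k$. Take $T_\Sigma=H\Sigma^{-1}$, and let $\mathcal C_\Sigma$ be the set of unit vectors $z'\in T_\Sigma\cap O_\Sigma$ with $|\langle z',e\rangle|\ge\mu$. Averaging over $H$ and using (8), this case has probability at most $3Ce^{-ck}$.
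2. $|\langle\sigma_\infty(z),e\rangle|\ge\mu\|\sigma_\infty(z)\|$. Condition on $E$ and argue in the same way for $H$, which has codimension $m-1$, with $T_\Sigma=E\Sigma$. This case has probability at most $3Ce^{-c(m-1)}$.

After adjusting the constants, $\mathbb P(\mathcal R)\le Ce^{-c\min(k,m)}$.

*The bound for $j>0$.* Define $A$, $B$, $n$ and $\mathcal R$ as before. On $\mathcal R$, one of the polyhedral cones
$$\{u\in\mathbb R^{m+j}:\ uA\in O_\Sigma,\ uA\Sigma B\in\mathbb Ry\}$$
is nonzero. It contains no line, because $A$ has full row rank almost surely, so it has an extreme ray. On that ray, $m+j-1$ independent constraints are tight. At most $m-1$ of them come from the condition $uA\Sigma B\in\mathbb Ry$. Hence at least $j$ coordinates of $uA$ vanish.

Fix a set of $j$ coordinates and condition on the corresponding columns of $A$. Restrict $u$ to the orthogonal complement of these columns and delete the $j$ neurons. What remains is a Gaussian network with widths $(m,m+k,m)$, to which the case $j=0$ applies. A union bound over the $\binom nj$ sets completes the proof. $\square$
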